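\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textup{\textsc{FractionalOCO}}}

\title{Online Stackelberg Optimization against Unknown Agents:\\
The Angle of the Game Determines the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
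\maketitle

\begin{abstract}
A leader who posts incentives to adaptive agents rarely knows their utilities or
learning rules, and often sees their behavior only through samples. We determine
the dimension-free minimax regret of this problem, for adversarial convex losses
and agents who adapt toward the equilibrium of an unknown strongly monotone game.
The exponent is set by one angle $\psi\in[0,\pi/2)$, which measures how far the
game is from having a potential. The minimax regret is
$\widetilde\Theta(T^{1/2})$ if the agents' state is observed exactly,
$\widetilde\Theta(T^{1/2+\psi/(2\pi)})$ if it is observed with noise of constant
variance, and $\Theta(T^{1/2+\psi/\pi})$ if only loss gradients are observed. One
formula covers all noise levels. The rates are attained by an efficient algorithm
which takes gradient steps from a heavy-tailed average of its past actions. It
estimates no model, calls no oracle, and needs no smoothness of the potential. The
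lower bounds hold for oblivious linear losses and randomized leaders. We give
applications to steering learners in unknown games and to pricing for a buyer with
an unknown valuation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sellers set prices \citep{RUW16}, planners set tolls \citep{BLSS14}, and players
steer learning opponents \citep{DSS19}. In each case a leader cares about behavior
which it can influence only through the responses of others. \citet{BPR24} unified
problems of this kind as online nonlinear control, with the agents' behavior as
the state and adversarial convex losses over that state. When the dynamics are
known and locally controllable, they obtain $O(\sqrt T)$ regret against the best
fixed state. Their algorithm selects a target by online convex optimization and
inverts the dynamics to reach it.

The inversion needs a model of the agents, which is what a leader typically lacks.
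The extension to unknown dynamics in \citet{BPR24} assumes exact state
observations, time invariance, local linearity in the action with sufficiently
small Lipschitz constants, and a known near-stabilizing action. It also probes
every coordinate between updates. Noise is a particular obstacle for this
approach. As a rough calculation, following a target of speed $s$ from noisy
observations leaves an error of order $s^{1/3}$, and the resulting regret
$Ts^{1/3}+1/s$ is at best $T^{3/4}$. This leaves a basic question open: \emph{what
does it cost the leader not to know the agents?}

We answer this question for the standard model of additive incentives. The leader
posts a vector of per-unit subsidies or prices. The agents play an unknown
strongly monotone game, and may update by any rule which moves them a fixed
fraction closer to its current equilibrium. We write the game's operator as the
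subdifferential of a $1$-strongly convex potential plus a monotone
$\kappa$-Lipschitz remainder, and we call $\psi=\arctan\kappa$ the \emph{angle} of
the game. A single optimizing agent has angle $0$, as does a potential game. The
angle approaches $\pi/2$ as zero-sum interactions come to dominate. Our main
result (Theorem~\ref{thm:main}) is that with observation noise of total variance
$\sigma^2$, the dimension-free minimax regret is
\[
\widetilde\Theta\Big(\sqrt T\cdot\min\{T,\,1+\sigma\sqrt T\}^{\psi/\pi}\Big).
\]
Three cases are of particular interest.
\begin{itemize}
\item {\bf Exact observations.} The rate is $\widetilde\Theta(\sqrt T)$ at every
angle, so a model is worth at most logarithmic factors.
\item {\bf Noisy observations.} For constant $\sigma>0$ the rate is
$\widetilde\Theta(T^{1/2+\psi/(2\pi)})$. This is always better than $T^{3/4}$, but
it is $\sqrt T$ only at angle zero.
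\item {\bf No observations.} From loss gradients alone the rate is
$\Theta(T^{1/2+\psi/\pi})$. Sublinear regret is therefore possible without ever
measuring the state.
\end{itemize}
For games which are $\mu$-strongly monotone and $L$-Lipschitz, the same rates hold
with $\psi=\arccos(\mu/L)$. The condition number thus appears in the
\emph{exponent} of the optimal regret.

Our algorithm never chooses a target state. In a potential game it is enough to
post the negative cumulative loss gradient, since the agents then carry out Follow
the Regularized Leader (FTRL) on the leader's behalf. At any positive angle this
rule can suffer linear regret. We repair it by replacing the cumulative sum with a
\emph{fractional} sum of order $1-2\psi/\pi$. For the lower bound, we construct
response maps which turn a combination of past random vectors into a combination
of future ones. The losses then have a strong trend which no incentive available
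to the leader can exploit.

Our assumptions and local controllability are incomparable: we require monotone
structure, and in exchange need no knowledge of the dynamics. Our lower bounds use
dimension polynomial in $T$. They identify the best dimension-free rates, and
leave the rates in fixed dimension open.

\subsection{Related Work}

\paragraph{Online control.} Regret against the best steady state is the benchmark
of \citet{BPR24}. \citet{HHAL26} obtain $O(\sqrt T)$ regret against a richer set
of steady states for known linear systems. For partly unknown nonlinear systems,
\citet{Lin24} combine model estimation with online policy optimization.
\citet{GLH22} study online losses which are convex after a reparameterization.
They use gradients with respect to the action, which here would require the
Jacobian of the unknown response.

\paragraph{Incentives for unknown agents.} \citet{BLSS14} and \citet{RUW16} induce
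a target response by repeated queries, and the latter nest this search inside the
optimization of a fixed objective. Adaptive incentive design
\citep{RF21,MKWS24} also concerns a fixed social cost. The closest algorithm to
ours is the social-gradient method of \citet{VZZ26a}, which updates incentives by
the gradient of a fixed strongly convex cost and converges without learning the
game. Proposition~\ref{prop:gradient-fails} shows that the direct online analogue
of this rule fails for adversarial losses. \citet{VZZ26b} prove regret bounds
under noise for a fixed target and polynomially parameterized utilities. We know
of no earlier minimax result for adversarial losses and nonparametric monotone
responses.

\paragraph{Multipliers and long memory.} The filters in our analysis are the
multipliers of \citet{ZF68}, which have been applied to optimization by
\citet{LRP16} and to regret analysis by \citet{JI25}. Their positivity property
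requires a multivariate nonlinearity to be a gradient \citep{SK00}. The potential
part of Lemma~\ref{lem:key} is this classical argument, and we add a bound on the
non-gradient part in terms of the filter's phase. A related connection between
angles and cyclic monotonicity is due to \citet{Asp70}. Constant-phase filters go
back to \citet{Bode45}. Our hard losses have the correlations of a fractionally
integrated series in the spirit of \citet{Hos81}, and the construction was
suggested by the link between phase and prediction in \citet{HS60}. Hiding random
subspaces behind a flat region is a standard device in oracle lower bounds
\citep{WS16}.

\section{Model and Preliminaries}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $\Pi_\X$ for Euclidean projection.
The state space $\Y$ is a compact convex subset of the unit ball of $\R^n$. The
action space $\X\subseteq\R^n$ is closed and convex and contains $0$. The initial
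state $y_0\in\Y$ is arbitrary.

In round $t\in[T]$ the leader posts $x_t\in\X$, the agents move to $y_t\in\Y$, and
an adversary who has seen all of this chooses a convex loss $f_t:\Y\to\R$. The
leader pays $f_t(y_t)$ and receives a gradient estimate $g_t$ and an observation
$o_t=y_t+\xi_t$. We assume $|g_t|\le1$ and, conditionally on the history through
the choice of $f_t$,
\[
\E[g_t]\in\partial f_t(y_t),\qquad \E[\xi_t]=0,\qquad \E|\xi_t|^2\le\sigma^2 .
\]
The two signals may be correlated. The value $\sigma=\infty$ means that $o_t$ is
not given.

This feedback is available whenever the losses are linear, $1$-Lipschitz, and
revealed. It is also available when the leader sees a realized outcome $o_t$ with
i.i.d.\ noise, along with a convex $1$-Lipschitz loss $\ell_t$ on outcomes. In
that case we take $f_t(y)=\E\,\ell_t(y+\xi)$ and $g_t\in\partial\ell_t(o_t)$.

\subsection{Responsive Agents}

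\begin{definition}[Game of Angle $\psi$]\label{def:game}
Let $\kappa\ge0$ and $\psi=\arctan\kappa$. A game of angle $\psi$ consists of a
continuous $1$-strongly convex function $\phi:\Y\to\R$, extended by $+\infty$
outside $\Y$, and a $\kappa$-Lipschitz map $N:\Y\to\R^n$ which is monotone, i.e.\
$\ip{N(y)-N(y')}{y-y'}\ge0$. We assume $|\phi|,|N|\le G$ on $\Y$. The
\emph{response} $M(x)$ to $x\in\R^n$ is the point $y\in\Y$ with
\[
x\in\partial\phi(y)+N(y).
\]
\end{definition}

The response exists by Brouwer's theorem applied to
$y\mapsto\nabla\phi^*(x-N(y))$. By strong monotonicity it is unique, and $M$ is
$1$-Lipschitz. Any other modulus of strong convexity reduces to $1$ by rescaling
$x$. The inclusion is the equilibrium condition for a concave game, possibly with
shared constraints \citep{Ros65}, in which each agent is paid $x$ per unit of its
own coordinates of $y$.

\begin{definition}[Responsive Dynamics]\label{def:resp}
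For $\rho\in(0,1]$, the agents are $\rho$-responsive if in every round
\[
|y_t-M(x_t)|\le(1-\rho)\,|y_{t-1}-M(x_t)| .
\]
\end{definition}

Subject to this inequality, the dynamics may be nonlinear, time-varying, or
adversarial. The leader knows $\X$, $\Y$, $T$ and the bounds
$\kappa,\rho,\sigma$, but has no other information on $\phi$, $N$, or the
dynamics.

\subsection{States vs.\ Incentives}

A bounded action set restricts which states can be induced. We compete with every
state which the extreme actions push past:
\[
\Y_\X=\{y\in\Y:\ \ip{\nu}{M(x)-y}\ge0\text{ for all $x\in\X$ and all outward
normals $\nu$ to $\X$ at $x$}\}.
\]
We assume that $\Y_\X$ is nonempty, and define
\[
\Reg_T=\sum_{t=1}^Tf_t(y_t)-\inf_{y^*\in\Y_\X}\sum_{t=1}^Tf_t(y^*).
\]
If $\X=\R^n$ then $\Y_\X=\Y$, which is the benchmark of \citet{BPR24}. A norm
bound on incentives removes only a boundary layer, as we show in
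Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:ball}
If $\X$ is the ball of radius $B$ around $0$, then $\Y_\X$ contains every
$y^*\in\Y$ at distance at least $4G/B$ from the boundary of $\Y$.
\end{proposition}

Hidden constants, and the powers of $\log T$ hidden by a tilde, depend only on
$\kappa$, $\rho$ and $G$. They never depend on $n$ or $\sigma$.

\section{Optimal No-Regret Algorithms for Unknown Agents}\label{sec:alg}

\begin{theorem}[Minimax Regret]\label{thm:main}
Fix $\kappa\ge0$, $\rho\in(0,1]$ and $G\ge1+\kappa$, and let
$\psi=\arctan\kappa$. For every $\sigma\in[0,\infty]$, the minimax expected regret
over instances of all dimensions is
\[
\widetilde\Theta\Big(\sqrt T\cdot\min\{T,\,1+\sigma\sqrt T\}^{\psi/\pi}\Big).
\]
If $\sigma\ge\sqrt T$ or $\kappa=0$, no logarithmic factors are needed.
\end{theorem}

The upper bound is Theorem~\ref{thm:blind} when $\sigma\ge\sqrt T$ or $\kappa=0$,
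and Theorem~\ref{thm:noisy} otherwise. The lower bound is
Theorem~\ref{thm:lower} when $\kappa>0$. When $\kappa=0$ it is the usual
$\Omega(\sqrt T)$ bound for random linear losses on $\Y=[-1,1]$, with $\X=\R$.

\subsection{Steering via Fractional Averaging}

Consider first the rule $x_{t+1}=x_t-\eta g_t$ with $x_1=0$. If $N=0$, then
$M(x_{t+1})$ minimizes $\eta\sum_{s\le t}\ip{g_s}{y}+\phi(y)$. This is the FTRL
iterate whose regularizer is the agents' own potential. If $N\ne0$, the response
can have nonzero circulation, and an adversary can collect it by leading the
incentives around a loop.

\begin{proposition}\label{prop:gradient-fails}
For every $\kappa>0$ there is a game with $n=2$ such that, for every
$\eta\in(0,1/2]$, the rule $x_{t+1}=x_t-\eta g_t$ has regret
$\Omega(T)-O(1/\eta)$ on some sequence of linear losses.
\end{proposition}

The cause is a phase lag. Summation delays an oscillating signal by a phase of up
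to $\pi/2$, and the game can add a further $\psi$. Once the total exceeds $\pi/2$,
the response moves against the leader. Summation of order $\alpha<1$ has phase at
most $\alpha\pi/2$, so the order $\alpha=1-2\psi/\pi$ leaves just enough room.

For $\alpha,\lambda\in(0,1]$, define weights $p_j$ by
\begin{equation}\label{eq:Z}
Z(z)=\frac{(1-\lambda z)^\alpha-(1-\lambda)^\alpha}{1-(1-\lambda)^\alpha}
=1-\sum_{j\ge1}p_jz^j .
\end{equation}
The weights are nonnegative and sum to $1$. They are nonincreasing, since
$p_{j+1}=p_j\lambda(j-\alpha)/(j+1)$. For $\lambda=1$ and $\alpha<1$ they decay
like $j^{-1-\alpha}$.

\begin{algorithm}[h]
\caption{Fractional Online Convex Optimization (\alg).}
\begin{algorithmic}
\STATE Input: $\alpha,\lambda\in(0,1]$, step size $\eta$, and a power series
$Q(z)=\sum_{j\ge0}Q_jz^j$
\STATE Let $p_j$ be given by \eqref{eq:Z}, and let $x_t=0$ for $t\le1$
\FOR{$t=1$ to $T$}
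\STATE Post $x_t$, and receive $g_t$ and $o_t$
\STATE Let $r_t=\eta g_t+\sum_{j=0}^{t-1}Q_j\,o_{t-j}$
\STATE Let $x_{t+1}=\Pi_\X\big(\sum_{j\ge1}p_j\,x_{t+1-j}-r_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Round $t$ takes one projection and $O(nt)$ arithmetic operations. With $Q=0$ the
observations $o_t$ are not used.

\begin{theorem}[No State Observations]\label{thm:blind}
With $\alpha=1-2\psi/\pi$, $\lambda=1$, $Q=0$ and $\eta=\sqrt\rho\,T^{-\alpha/2}$,
\alg\ obtains
\[
\E[\Reg_T]\le C(1+G)\,\rho^{-1/2}\,T^{1/2+\psi/\pi}
\]
for an absolute constant $C$. If the inequality in Definition~\ref{def:resp} holds
only up to additive errors of total size $E$, the bound increases by at most
$E/\rho$.
\end{theorem}

At $\psi=0$ this recovers the $O(\sqrt{T/\rho})$ form of the bound that
\citet{BPR24} prove for known dynamics. We prove
Proposition~\ref{prop:gradient-fails} in Appendix~\ref{app:basic} and
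Theorem~\ref{thm:blind} in Appendix~\ref{app:blind}.

\subsection{Noisy Observations}\label{sec:noisy}

Noisy observations reveal slow movements of the state but not fast ones. We
therefore split at a time scale $\tau\approx\sigma\sqrt T$. Taking
$\lambda=1-1/\tau$ makes the summation fractional on scales shorter than $\tau$
and ordinary on longer scales. On the longer scales we offset the circulation by
damping the observed motion, through a band-pass filter $Q$.

Let $\kappa>0$, and let $\varepsilon=c_0/\ln T$ for a sufficiently small constant
$c_0=c_0(\kappa)\in(0,1)$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha=1-\tfrac{2\psi}{\pi}-\varepsilon,\qquad
\tau=\max\big\{\sigma\sqrt T,\ (\rho\varepsilon)^{-8/\alpha^2}\big\},\qquad
\lambda=1-\tfrac1\tau,\qquad \eta=\sqrt{\tau^{1-\alpha}/T},\\
\Lambda(z)=\frac{1-\lambda}{1-\lambda z},\qquad
q=\varepsilon^{-3-3/\alpha}\,\tau^{-\alpha},\qquad
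Q=q\,\Lambda^{1-\varepsilon}(1-\Lambda)^{1-\varepsilon}.
\end{gathered}
\end{equation}

\begin{theorem}[Noisy State Observations]\label{thm:noisy}
For $\kappa>0$ and $0\le\sigma\le\sqrt T$, \alg\ with parameters
\eqref{eq:params} obtains
\[
\E[\Reg_T]=\widetilde O\Big(\sqrt T\,(1+\sigma\sqrt T)^{\psi/\pi}\Big).
\]
\end{theorem}

The proof appears in Appendix~\ref{app:noisy}.

\subsection{Lower Bounds}

Apart from its projection, \alg\ is a fixed linear filter. Nevertheless, no use of
exploration, estimation or randomization improves its exponent.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\kappa>0$ and $\sigma\in[0,\infty]$, and let $T$ be sufficiently large. There
is a state space $\Y$ of dimension polynomial in $T$ such that, for both $\X=\Y$
and $\X=\R^n$, every randomized algorithm has an instance with
\[
\E[\Reg_T]=\Omega\Big(\sqrt T\cdot\min\{T,\,1+\sigma\sqrt T\}^{\psi/\pi}\Big).
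\]
In this instance $y_t=M(x_t)$, $\phi(y)=|y|^2/2$ on $\Y$, $N(0)=0$, and
$y\mapsto y+N(y)$ is $\sqrt{1+\kappa^2}$-Lipschitz. The losses are linear and
fully revealed, and the noise is Gaussian and independent across rounds. If
$\X=\Y$, the losses are fixed in advance.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, divides time into phases of length
$\tau\approx\min\{T,1+\sigma\sqrt T\}$. In each phase the gradient in round $s$ is
a combination of random vectors $\zeta_1,\dots,\zeta_s$. The gradients are
positively correlated, so that their sum has length of order
$\tau^{1/2+\psi/\pi}$. However, the derivative of the same loss with respect to
the \emph{incentive} is a combination of $\zeta_s,\dots,\zeta_\tau$. The leader
can learn about these vectors only through the observations, and the phase ends
before it learns enough.

\section{Applications for Online Stackelberg Optimization}\label{sec:apps}

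We treat versions of two applications from \citet{BPR24} in which the agents'
utilities are hidden. Proofs are in Appendix~\ref{app:apps}.

\subsection{Steering Learners in Unknown Games}

Suppose player $i$ has utility $U_i(y)+\ip{x_i}{y_i}$, and that the unknown
operator $F=-(\nabla_iU_i)_i$ is $\mu$-strongly monotone, $L$-Lipschitz, and
bounded by a constant on $\Y$. For example, the players may run projected gradient
ascent,
\[
y_t=\Pi_\Y\big(y_{t-1}+\theta_t(x_t-F(y_{t-1}))\big),
\]
with unknown step sizes $\theta_t\in[\theta,\mu/L^2]$. If $y_t$ is a mixed profile
and the leader sees sampled pure strategies, then $\sigma=O(1)$.

\begin{corollary}[Regret Minimization in Unknown Games]\label{cor:games}
These gradient dynamics are $(\theta\mu/2)$-responsive. For fixed $\mu,L$ and
constant $\sigma>0$, the minimax regret over all such games and all
$\rho$-responsive dynamics is
\[
\widetilde\Theta\Big(T^{\frac12+\frac{1}{2\pi}\arccos(\mu/L)}\Big).
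\]
Without state observations it is
$\Theta\big(T^{\frac12+\frac1\pi\arccos(\mu/L)}\big)$.
\end{corollary}

\subsection{Adaptive Pricing with an Unknown Valuation}

A buyer holds reserves $y_{t-1}$, with $y_0=0$, and consumes a fraction
$\theta_t\in[\theta,1]$ of them. At prices $\pi_t$ the buyer purchases the bundle
$b_t\ge0$ which maximizes $v(y_t)-\ip{\pi_t}{b_t}$, where
$y_t=(1-\theta_t)y_{t-1}+b_t$. The valuation $v$ is differentiable, strictly
concave, and homogeneous of degree $k\in(0,1)$. The seller earns
$\ip{\pi_t}{b_t}-c_t(b_t)$ for adversarial convex costs $c_t$. A \emph{stable
reserve policy} holds the reserves at some $y$ and earns
$\theta_tkv(y)-c_t(\theta_ty)$.

\citet{BPR24} compete with these policies by posting $\nabla v$ at a target, which
requires knowing $v$. We need only $k$, under the following regularity conditions.
All marginal costs lie in $kP$ for a compact convex set $P$ of positive prices. A
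compact convex set $\Y\subset\R^n_{>0}$ contains the unconstrained demand at each
price in $P$, and $v$ is strongly concave on $\Y$. Here the constants may depend
on these sets, on $v$, and on $\theta$.

\begin{corollary}[Pricing without the Valuation]\label{cor:pricing}
Suppose $\theta_t$ and $\nabla c_t(b_t)$ are revealed after round $t$. From any
$\pi_1\in P$, the rule
\[
\pi_{t+1}=\pi_t-\eta\theta_t\big(k\pi_t-\nabla c_t(b_t)\big),
\qquad\eta=\Theta(T^{-1/2}),
\]
has regret $O(\sqrt T)$ against every stable reserve policy in $\Y$.
\end{corollary}

\appendix

\section{Proofs of Propositions~\ref{prop:ball} and~\ref{prop:gradient-fails}}
\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Nonzero normals occur only at $|x|=B$, where they are positive multiples of $x$.
Let $y=M(x)$ and $y'=y^*+4Gx/B^2\in\Y$. Since $x-N(y)\in\partial\phi(y)$,
\[
\ip{x}{y-y'}\ge\phi(y)-\phi(y')+\ip{N(y)}{y-y'}\ge-4G .
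\]
Hence $\ip{x}{y-y^*}=\ip{x}{y-y'}+4G\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gradient-fails}]
Let $\Y$ be the unit disc, $\X=\R^2$, $\phi(y)=|y|^2/2$ and $N(y)=\kappa Jy$,
where $J$ is counterclockwise rotation by $\pi/2$. Let $y_t=M(x_t)$. For $|x|\le1$
we have $M(x)=(I-\kappa J)x/(1+\kappa^2)$.

Choose unit gradients which make $x_t$ travel counterclockwise around a circle of
radius $1/2$ through the origin, with center $m$. Let
$d_t=x_{t+1}-x_t=-\eta g_t$. Then
$\sum_t\ip{d_t}{x_t}\le|x_{T+1}|^2/2\le1/2$, and
$\ip{d_t}{J(x_t-m)}=\frac\eta2\sqrt{1-\eta^2}$, and $|\sum_td_t|\le1$. Therefore
\[
\sum_t\ip{g_t}{y_t}
=\frac{\kappa\sum_t\ip{d_t}{Jx_t}-\sum_t\ip{d_t}{x_t}}{\eta(1+\kappa^2)}
\ge\frac{\kappa\sqrt{1-\eta^2}}{2(1+\kappa^2)}\,T-O(1/\eta),
\]
while the state $0$ has zero loss.
\end{proof}

\section{Analysis for \alg}\label{app:blind}

\subsection{Filters and Monotone Responses}

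We extend sequences $v_1,\dots,v_T\in\R^n$ by zero to all $t\in\mathbb Z$. We
write $\ip uv=\sum_t\ip{u_t}{v_t}$, $\|v\|^2=\ip vv$, and
$\hat v(\omega)=\sum_tv_t\exp(i\omega t)$. A power series $A(z)=\sum_{j\ge0}A_jz^j$
with real, absolutely summable coefficients acts by $(Av)_t=\sum_jA_jv_{t-j}$.
This multiplies $\hat v(\omega)$ by $A(z)$ at $z=\exp(i\omega)$. Inequalities
between filters are meant pointwise on this circle. For a weight $w(\omega)\ge0$,
let
\[
\|v\|_w^2=\frac1{2\pi}\int_{-\pi}^{\pi}w(\omega)|\hat v(\omega)|^2\,d\omega .
\]
By Parseval's identity, $\ip{Av}{v}=\|v\|^2_{\re A}$ when $\re A\ge0$, and
$|\ip{Au}{v}|\le\|u\|_{|A|}\|v\|_{|A|}$.

A \emph{difference filter} has the form $A=\sum_{j\ge1}c_j(1-z^j)$ with summable
$c_j\ge0$. The filter $Z$ in \eqref{eq:Z} is one, with $c_j=p_j$. Since
$\re(1-z^j)=\frac12|1-z^j|^2$, every difference filter satisfies
\begin{equation}\label{eq:dirichlet}
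\frac1{2\pi}\int_{-\pi}^\pi(\re A)\;\hat u\cdot\overline{\hat v}\,d\omega
=\frac12\sum_{j\ge1}c_j\sum_{t\in\mathbb Z}\ip{u_t-u_{t-j}}{v_t-v_{t-j}} .
\end{equation}

We also use the following estimate. For $\gamma\in[0,1]$, the first $j$
coefficients of $(1-z)^{-\gamma}$ are nonnegative, and their sum is
\begin{equation}\label{eq:partial}
\prod_{i=1}^{j-1}\Big(1+\frac\gamma i\Big)\in[\,j^\gamma,\ 3j^\gamma\,].
\end{equation}
The bounds follow from $(1+1/i)^\gamma\le1+\gamma/i\le\exp(\gamma/i)$.

\begin{lemma}\label{lem:key}
Let $Z=\sum_jp_j(1-z^j)$ and $W$ be difference filters with
$\kappa|\im Z|\le\re W$. For any $u_1,\dots,u_T\in\R^n$ and $y^*\in\Y$, the
sequence $v_t=M(u_t)-y^*$, $t\in[T]$, satisfies
\[
\ip{Zu}{v}\ge\|v\|^2_{\re Z}-\|v\|^2_{\re W}-(4G+2)\sum_{j\ge1}p_j\min\{j,T\}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(v)=\phi(y^*+v)-\phi(y^*)+\ip{N(y^*)}{v}$. This function is
$1$-strongly convex, vanishes at $0$, and has $|\varphi|\le4G$ on $\Y-y^*$. For
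$t\in[T]$, the definition of $M$ gives $u_t=a_t+b_t$ with
\[
a_t\in\partial\varphi(v_t),\qquad b_t=N(y^*+v_t)-N(y^*).
\]
The formula for $b_t$ remains true outside $[T]$, where both sides are zero.

\emph{The potential part.} For each $j\ge1$, strong convexity and telescoping give
\begin{align*}
\ip{(1-z^j)a}{v}=\sum_{t=1}^T\ip{a_t}{v_t-v_{t+j}}
&\ge\sum_{t=1}^T\Big(\varphi(v_t)-\varphi(v_{t+j})+\tfrac12|v_t-v_{t+j}|^2\Big)\\
&=\sum_{t=1}^{\min\{j,T\}}\Big(\varphi(v_t)-\tfrac12|v_t|^2\Big)
+\frac12\sum_{t\in\mathbb Z}|v_t-v_{t+j}|^2 .
\end{align*}
We multiply by $p_j$ and sum. Using $|v_t|\le2$ and \eqref{eq:dirichlet},
\[
\ip{Za}{v}\ge\|v\|^2_{\re Z}-(4G+2)\sum_jp_j\min\{j,T\}.
\]

\emph{The remainder.} If $\kappa=0$ then $b=0$. Otherwise, split the Fourier
integral for $\ip{Zb}{v}$ according to $Z=\re Z+i\im Z$. The term with $\re Z$ is
nonnegative, by \eqref{eq:dirichlet} and monotonicity of $N$. The other term has
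absolute value at most
\[
\frac1{2\pi}\int|\im Z|\,|\hat b|\,|\hat v|\,d\omega
\le\frac1\kappa\|b\|_{\re W}\|v\|_{\re W}.
\]
Since $|b_t-b_{t-j}|\le\kappa|v_t-v_{t-j}|$, applying \eqref{eq:dirichlet} to $W$
gives $\|b\|_{\re W}\le\kappa\|v\|_{\re W}$. Hence
$\ip{Zb}{v}\ge-\|v\|^2_{\re W}$.
\end{proof}

\subsection{Projection, Lag, and Proof of Theorem~\ref{thm:blind}}

Fix a run of \alg\ and a state $y^*\in\Y_\X$. For $t\in[T]$, let
\[
u_t=x_{t+1},\qquad v_t=M(u_t)-y^*,\qquad e_t=y_t-M(u_t),
\]
so that $y_t-y^*=v_t+e_t$. Let $\nabla_t$ be the conditional mean of $g_t$. Then
$\sum_t\ip{\nabla_t-g_t}{y_t}$ has mean zero, and
$\E|\sum_t(\nabla_t-g_t)|\le\sqrt T$. By convexity of the losses,
\begin{equation}\label{eq:linearize}
\E[\Reg_T]\le\E\Big[\sup_{y^*\in\Y_\X}\ip{g}{v+e}\Big]+\sqrt T .
\end{equation}

\begin{lemma}\label{lem:lag}
On every run, $\ip rv\le-\ip{Zu}{v}$ and $\|e\|\le2\|r\|/\rho+2/\sqrt\rho$.
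\end{lemma}

\begin{proof}
Let $\bar u_t=\sum_jp_ju_{t-j}$, which lies in $\X$. For $t\in[T]$ we have
$u_t=\Pi_\X(\bar u_t-r_t)$ and $(Zu)_t=u_t-\bar u_t$. Thus
$\nu_t=-r_t-(Zu)_t$ is an outward normal to $\X$ at $u_t$. The definition of
$\Y_\X$ gives $\ip{\nu_t}{v_t}\ge0$, which proves the first claim.

Projection is nonexpansive, so $|(Zu)_t|\le|r_t|$. Let $d_t=u_t-u_{t-1}$ for
$t\in[T]$, and let $P_i=\sum_{j>i}p_j$. Then $(Zu)_t=\sum_{s\le t}P_{t-s}d_s$ and
$P_0=1$. Moreover,
\[
P_{|t-s|}=\sum_{j\ge1}(p_j-p_{j+1})\max\{j-|t-s|,0\}.
\]
Each matrix $(\max\{j-|t-s|,0\})_{t,s}$ is the Gram matrix of indicators of
intervals of length $j$. As the weights are nonincreasing, $(P_{|t-s|})_{t,s}$ is
positive semidefinite. It follows that
\[
\|r\|\|d\|\ge\sum_{t=1}^T\ip{(Zu)_t}{d_t}
=\tfrac12\|d\|^2+\tfrac12\sum_{t,s}P_{|t-s|}\ip{d_s}{d_t}\ge\tfrac12\|d\|^2 ,
\]
so $\|d\|\le2\|r\|$. Finally, $x_t=u_{t-1}$ and $M$ is $1$-Lipschitz, so
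responsiveness gives
\begin{equation}\label{eq:lagrec}
|e_t|\le(1-\rho)|e_{t-1}|+|d_t|,
\end{equation}
with initial value $|y_0-M(0)|\le2$. By Young's convolution inequality,
$\|e\|\le\|d\|/\rho+2/\sqrt\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Here $Z=(1-z)^\alpha$ has argument at most $\alpha\pi/2=\pi/2-\psi$ in absolute
value. Hence $\kappa|\im Z|\le\re Z$, and Lemma~\ref{lem:key} applies with $W=Z$.
The tails $P_i$ are the coefficients of $Z/(1-z)=(1-z)^{-(1-\alpha)}$. So by
\eqref{eq:partial},
\[
\sum_jp_j\min\{j,T\}=\sum_{i<T}P_i\le3T^{1-\alpha}.
\]
Since $r=\eta g$ and $\|g\|\le\sqrt T$, Lemmas~\ref{lem:key} and~\ref{lem:lag}
give
\[
\ip{g}{v+e}\le\frac{3(4G+2)T^{1-\alpha}}{\eta}+\frac{2\eta T}{\rho}
+2\sqrt{T/\rho}
\]
for every $y^*\in\Y_\X$. The bound follows from \eqref{eq:linearize} and the
choice of $\eta$, because $1-\alpha/2=1/2+\psi/\pi$. Additive errors in
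Definition~\ref{def:resp} enter only through \eqref{eq:lagrec}. They increase the
bound on $\sum_t|e_t|$, and hence on $\ip ge$, by at most $E/\rho$.
\end{proof}

\section{Noisy Observations: Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

In this section $c,C,C_1$ are positive constants which depend on $\kappa$, and in
the final proof also on $G$, but not on $c_0$. We take $c_0$ small enough that
$\alpha\ge\frac12(1-2\psi/\pi)$. If $\tau>T$, then $T$ is bounded in terms of
$\kappa$ and $\rho$, and the bound $\Reg_T\le2T$ suffices. So assume $\tau\le T$.
The parameters \eqref{eq:params} satisfy
\[
q\le\rho^2\varepsilon^2,\qquad \tau^{-\alpha}\le\tfrac12,\qquad
T^\varepsilon\le3,\qquad
\sum_jjp_j=\frac{\alpha\lambda\tau^{1-\alpha}}{1-\tau^{-\alpha}}
\le2\tau^{1-\alpha}.
\]
Let $\beta(\omega)=\min\{1,\tau|\omega|\}$ for $|\omega|\le\pi$. We have
$|1-\lambda z|^2=\tau^{-2}+\lambda|1-z|^2$ and
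$1-\Lambda=\lambda(1-z)/(1-\lambda z)$. Hence $|\Lambda|$ and $|1-\Lambda|$ are at
most $1$, so that $|Q|\le q$. Up to absolute constants,
\begin{equation}\label{eq:sizes}
|\Lambda|\asymp\frac1{1+\tau|\omega|},\qquad|1-\Lambda|\asymp\beta .
\end{equation}

\begin{lemma}\label{lem:filter}
There is a difference filter $W$ such that
\[
\kappa|\im Z|\le\re W\qquad\text{and}\qquad
\re Z-\re W+\re Q\ge\tfrac\varepsilon2|Q| .
\]
\end{lemma}

\begin{proof}
Let $D=(1-\Lambda)^{1-\varepsilon}$. Both $\Lambda$ and
$w\mapsto1-(1-w)^{1-\varepsilon}$ are probability generating functions. So their
composition $1-D$ is one too, and $D$ is a difference filter. Likewise
$\Lambda^{1-\varepsilon}$ is a probability generating function, so
$Q=q\Lambda^{1-\varepsilon}D$ has absolutely summable coefficients.

By symmetry it suffices to consider $0<\omega\le\pi$. There
$-\pi/2\le\arg(1-z)\le\arg(1-\lambda z)\le0$, so $\arg\Lambda\in[0,\pi/2]$ and
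$\arg(1-\Lambda)\in[-\pi/2,0]$. Thus $D$ and $Q$ have arguments at most
$(1-\varepsilon)\pi/2$ in absolute value, and
\begin{equation}\label{eq:sector}
\re D\ge\varepsilon|D|,\qquad\re Q\ge\varepsilon|Q| .
\end{equation}

\emph{The first inequality.} Since $\tan$ has derivative at least $1$, we have
$\kappa\tan(\alpha\pi/2)\le1-\kappa\varepsilon$. As
$|\arg(1-\lambda z)^\alpha|\le\alpha\pi/2$, the formula \eqref{eq:Z} gives
\[
\kappa|\im Z|\le(1-\kappa\varepsilon)\re Z+2\tau^{-\alpha}.
\]
Also $|Z|\le|\omega|\sum_jjp_j\le2\tau^{1-\alpha}|\omega|$. Together these yield
$\kappa|\im Z|\le(1-\kappa\varepsilon)\re Z+C\tau^{-\alpha}\beta$. By
\eqref{eq:sizes} and \eqref{eq:sector},
$\re D\ge\varepsilon|1-\Lambda|\ge c\varepsilon\beta$. So for large enough $C_1$,
the first inequality holds with
\[
W=(1-\kappa\varepsilon)Z+C_1\varepsilon^{-1}\tau^{-\alpha}D .
\]

\emph{The second inequality.} By \eqref{eq:sector}, it suffices to show
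\begin{equation}\label{eq:need}
\kappa\varepsilon\re Z+\tfrac\varepsilon2|Q|\ge
C_1\varepsilon^{-1}\tau^{-\alpha}|D| .
\end{equation}
Suppose $\tau|\omega|\ge\varepsilon^{-3/\alpha}$. Using
$|1-\lambda z|\ge|\omega|/\pi$ and $\cos(\alpha\pi/2)\ge\sin\psi$,
\[
\re Z\ge(|\omega|/\pi)^\alpha\sin\psi-\tau^{-\alpha}
\ge(c\varepsilon^{-3}-1)\tau^{-\alpha}.
\]
Suppose instead $\tau|\omega|\le\varepsilon^{-3/\alpha}$. Then \eqref{eq:sizes}
gives $|Q|\ge q|\Lambda||D|\ge c\varepsilon^{-3}\tau^{-\alpha}|D|$. Since
$|D|\le1$ and $\re Z\ge0$, in either case \eqref{eq:need} holds once $c_0$ is
small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $w_t=y^*+\xi_t$ for $t\in[T]$, so that $o=v+e+w$. Write $V=\|v\|^2_{|Q|}$ and
$S=\|w\|^2_{|Q|}$. On $[T]$ we have $\eta g=r-Qo$. By Lemmas~\ref{lem:key},
\ref{lem:lag} and~\ref{lem:filter},
\begin{align}
\eta\ip gv&=\ip rv-\|v\|^2_{\re Q}-\ip{Q(e+w)}{v}\notag\\
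&\le C\tau^{1-\alpha}-\tfrac\varepsilon2V+\sqrt V\,\|e+w\|_{|Q|}\notag\\
&\le C\tau^{1-\alpha}-\tfrac\varepsilon4V
+\tfrac2\varepsilon\big(S+q\|e\|^2\big).\label{eq:mainineq}
\end{align}

Next we bound the lag. Since $|Q|^2\le q|Q|$,
\[
\|r\|^2\le2\eta^2T+2q\|o\|^2_{|Q|}\le2\eta^2T+6q\big(V+S+q\|e\|^2\big).
\]
Lemma~\ref{lem:lag} gives $\|e\|^2\le8\rho^{-2}(1+\|r\|^2)$. As
$q\le\rho^2\varepsilon^2$, for small $c_0$ we can move the term in $\|e\|^2$ to
the left and obtain
\[
\|e\|^2\le32\rho^{-2}(1+\eta^2T)+96\varepsilon^2(V+S).
\]
Now add $\eta\ip ge\le\eta^2T+\|e\|^2$ to \eqref{eq:mainineq}. The total
coefficient of $\|e\|^2$ is at most $3$. After substituting the last display, the
coefficient of $V$ is at most $288\varepsilon^2-\varepsilon/4\le0$. Using
$\eta^2T=\tau^{1-\alpha}\ge1$, we conclude that
\begin{equation}\label{eq:pathwise}
\eta\ip{g}{v+e}\le C\big(\rho^{-2}\tau^{1-\alpha}+S/\varepsilon\big)
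\end{equation}
on every run and for every $y^*\in\Y_\X$.

It remains to bound $S$. From \eqref{eq:sizes}, $1\le\tau\le T$ and
$T^\varepsilon\le3$, we get
\[
|Q|\le Cq\tau\max\{|\omega|,1/T\}\qquad\text{and}\qquad
|Q|\le\frac{Cq}{1+\tau|\omega|}.
\]
The sequence equal to $y^*$ on $[T]$ has Fourier transform of norm at most
$\min\{T,\pi/|\omega|\}$. By the first bound, its squared $|Q|$-norm is at most
$Cq\tau\ln T$, uniformly in $y^*$. The $\xi_t$ are martingale differences, so
$\E|\hat\xi(\omega)|^2\le\sigma^2T\le\tau^2$. By the second bound,
$\E\|\xi\|^2_{|Q|}\le Cq\tau\ln T$ as well. Thus
\[
\E\sup_{y^*}S\le Cq\tau\ln T=\widetilde O(\tau^{1-\alpha}).
\]
By \eqref{eq:linearize} and \eqref{eq:pathwise}, the expected regret is
$\widetilde O(\tau^{1-\alpha}/\eta)=\widetilde O(\sqrt T\,\tau^{(1-\alpha)/2})$.
Finally, $\tau^{(1-\alpha)/2}=\tau^{\psi/\pi+\varepsilon/2}\le2\tau^{\psi/\pi}$
and $\tau=\widetilde O(1+\sigma\sqrt T)$.
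\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius
norm.

\subsection{A Response Which Exchanges Past and Future}

\begin{lemma}\label{lem:matrix}
Let $\tau\ge1$ be an integer, let $\kappa'>0$, and let
$\gamma=\frac2\pi\arctan\kappa'$. There are $\tau\times\tau$ real matrices $K$ and
$H$ such that:
\begin{enumerate}
\item $K$ is skew-symmetric and $\|K\|\le\kappa'$;
\item each column $h_s$ of $H$ is a unit vector supported on $\{s,\dots,\tau\}$;
\item each $\bar h_s=(I+K)^\top h_s$ is supported on $\{1,\dots,s\}$;
\item $|\sum_s\bar h_s|^2\ge\tau^{1+\gamma}/2$ and $\|H\|^2\le3\tau^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the lower triangular matrix whose $(t,s)$ entry is the coefficient of
$z^{t-s}$ in $(1-z)^{-\gamma}$. Since $\gamma<1$, this function belongs to the
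Hardy space $H^1$. So for $v\in\mathbb C^\tau$,
\[
v^*Av=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\exp(i\omega))^{-\gamma}\,
|\hat v(\omega)|^2\,d\omega .
\]
The first factor in the integrand has argument at most
$\gamma\pi/2=\arctan\kappa'$ in absolute value. Hence $\Gamma=(A+A^\top)/2$ is
positive definite, and $|\im(v^*Av)|\le\kappa'\,v^*\Gamma v$.

Cholesky factorization in reverse order gives $\Gamma=H^\top H$ with $H$ lower
triangular. The diagonal entries of $\Gamma$ equal $1$, which proves item 2. The
matrix $H^{-\top}AH^{-1}$ has symmetric part $I$, so it equals $I+K$ with $K$
skew-symmetric. We have $|v^*Kv|\le\kappa'|v|^2$ for all complex $v$, and $K$ is
normal, which proves item 1. The matrix $(I+K)^\top H=H^{-\top}A^\top$ is a
product of upper triangular matrices, which proves item 3.

For item 4, skew-symmetry of $K$ and \eqref{eq:partial} give
\[
\Big|\sum_s\bar h_s\Big|^2\ge\Big|\sum_sh_s\Big|^2=\mathbf 1^\top A\mathbf 1
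\ge\sum_{j=1}^\tau j^\gamma\ge\frac{\tau^{1+\gamma}}2 .
\]
All row and column sums of the nonnegative matrix $A$ are at most $3\tau^\gamma$,
so $\|H\|^2=\|\Gamma\|\le\|A\|\le3\tau^\gamma$.
\end{proof}

\subsection{What Noisy Observations Reveal}

\begin{lemma}\label{lem:info}
Let $\Xi\in\R^{d\times\tau}$ have independent columns
$\zeta_s\sim\mathcal N(0,I/d)$. Let $o_s=y_s+\xi_s$, where the
$\xi_s\sim\mathcal N(0,\sigma^2I/d)$ are independent of each other and of $\Xi$,
with $0<\sigma<\infty$. Suppose each $y_s$ is a function of
$\Xi,o_1,\dots,o_{s-1}$ with $|y_s|\le a$. Let $\F_s$ be generated by
$(o_j,\zeta_j)_{j<s}$. Then for any lower triangular $H$ with columns $h_s$,
\[
\sum_{s=1}^\tau\E\big|\E[\Xi h_s\mid\F_s]\big|^2
\le\|H\|^2\,\frac{\tau a^2}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the law of $(\Xi,o_1,\dots,o_\tau)$, and let $\mathbb P_0$ be
the law when every $y_s$ is replaced by $0$. The chain rule for relative entropy,
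with $\Xi$ exposed first, gives
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\sum_s\frac{d\,\E|y_s|^2}{2\sigma^2}
\le\frac{d\tau a^2}{2\sigma^2}.
\]
Now expose the pairs $(o_s,\zeta_s)$ in order instead, and discard $o_s$ from each
term. A distribution with mean $m$ has relative entropy at least $d|m|^2/2$ with
respect to $\mathcal N(0,I/d)$, by the Donsker--Varadhan formula with a linear
test function. Hence
$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\frac d2\sum_s\E|\E[\zeta_s\mid\F_s]|^2$,
and so
\begin{equation}\label{eq:info}
\sum_s\E\big|\E[\zeta_s\mid\F_s]\big|^2\le\tau a^2/\sigma^2 .
\end{equation}

For $2\le r\le\tau$, let $\Delta_r$ be the matrix whose $j$th column is
$\E[\zeta_j\mid\F_r]-\E[\zeta_j\mid\F_{r-1}]$ for $j\ge r$, and zero for $j<r$.
These matrices are martingale differences. Since $h_s$ is supported on indices
$j\ge s$, we have $\E[\Xi h_s\mid\F_s]=\sum_{r\le s}\Delta_rh_s$. By
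orthogonality,
\[
\sum_s\E\big|\E[\Xi h_s\mid\F_s]\big|^2
=\sum_r\sum_{s\ge r}\E|\Delta_rh_s|^2
\le\sum_r\E\|\Delta_rH\|_F^2\le\|H\|^2\sum_r\E\|\Delta_r\|_F^2 .
\]
By orthogonality again, $\sum_r\E\|\Delta_r\|_F^2$ equals the left side of
\eqref{eq:info}.
\end{proof}

\subsection{The Instance}

We construct a random instance and bound its expected regret against an arbitrary
algorithm. Some realization then satisfies the theorem.

\paragraph{Parameters.} Let $c=\cos\psi=(1+\kappa^2)^{-1/2}$, and set
\[
\tau=\max\Big\{1,\ \min\big\{T,\lfloor c^2\sigma\sqrt T/15\rfloor\big\}\Big\},
\qquad J=\lfloor T/\tau\rfloor,\qquad a=J^{-1/2},\qquad d=T^{12},
\]
with $\tau=T$ if $\sigma=\infty$. Then $\tau=\Theta(\min\{T,1+\sigma\sqrt T\})$.
Let $\Y$ be the product of $J$ balls of radius $a$ around the origin in $\R^d$. We
call the factors \emph{blocks}. Let $\delta=1/\ln T$, $m=(1-\delta\kappa)^{-1}$
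and $\kappa'=\kappa-C_0\delta$, for a constant $C_0=C_0(\kappa)$ chosen below.
Take $K$, $H$ and $\gamma$ from Lemma~\ref{lem:matrix}.

\paragraph{The game.} Independently for each block, draw $\Xi$ as in
Lemma~\ref{lem:info}, and let $U=\Xi(\Xi^\top\Xi)^{-1/2}$. The columns of $U$ form
a uniformly random orthonormal frame. Comparing singular values shows that
\begin{equation}\label{eq:polar}
\E\|\Xi-U\|\le\E\|\Xi^\top\Xi-I\|_F\le\sqrt{\tau(\tau+1)/d}=O(T^{-5}).
\end{equation}
Let $\chi(s)$ equal $0$ for $s\le T^{-4}$, equal $\delta\ln(T^4s)$ on
$[T^{-4},T^{-3}]$, and equal $1$ for $s\ge T^{-3}$. On this block, define
\[
R(y)=\chi(|U^\top y|)\,UKU^\top y,\qquad N(y)=m\big(\delta\kappa\,y+R(y)\big).
\]
Let $\phi(y)=|y|^2/2$ on $\Y$. The purpose of the cutoff $\chi$ is to hide a block
until it is used.

The map $R$ is Lipschitz. Since $|s\chi'(s)|\le\delta$, its Jacobian is almost
everywhere within $\delta\kappa$ of the skew-symmetric matrix $\chi UKU^\top$.
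Therefore $N$ is monotone and $m(\kappa'+2\delta\kappa)$-Lipschitz. Likewise
$y+N(y)=m(y+R(y))$ is $m(\sqrt{1+\kappa'^2}+\delta\kappa)$-Lipschitz. We fix $C_0$
so that, for all large $T$, these constants are at most $\kappa$ and
$\sqrt{1+\kappa^2}$.

\paragraph{Responses.} The agents play $y_t=M(x_t)$. The response separates across
blocks. Within a block it satisfies
\begin{equation}\label{eq:kkt}
x/m=(1+\ell)y+R(y),\qquad\ell\ge0,\qquad\ell=0\text{ unless }|y|=a .
\end{equation}
Since $R(y)\perp y$ and $|R(y)|\le\kappa|y|$, we have
$(1+\ell)|y|\le|x|/m\le(1+\ell)|y|/c$ and $\ip xy\ge c|x||y|$. Let $b=c^2a/(2m)$.
As $m>1$, we obtain two facts:
\begin{equation}\label{eq:twofacts}
|x|\le a\ \Longrightarrow\ \ell=0,\qquad\qquad
|x|\ge a\ \Longrightarrow\ |y|\ge ca/m\ \Longrightarrow\ \ip{x/|x|}{y}\ge2b .
\end{equation}
When $\X=\Y$, each block of an outward normal at $x$ is a nonnegative multiple of
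that block of $x$, and is zero unless that block has norm $a$. So by
\eqref{eq:twofacts}, $\Y_\X$ contains every state whose blocks all have norm at
most $b$. This also holds for $\X=\R^n$.

\paragraph{Losses and noise.} Divide the first $J\tau$ rounds into $J$ phases of
length $\tau$, one for each block. Any remaining rounds have zero loss and zero
noise. During a phase, the noise is $\mathcal N(0,\sigma^2I/d)$ on the active
block and zero elsewhere, and the loss depends only on the active block. If
$\sigma=\infty$, no observations are given.

Index the rounds of a phase by $s\in[\tau]$, and write $x_s,y_s$ for components in
the active block. Let $w_s$ be the projection of $c\,\Xi\bar h_s$ onto the unit
ball. By Lemma~\ref{lem:matrix}, $w_s$ depends only on $\zeta_1,\dots,\zeta_s$.
The loss is
\[
f_s(y)=\begin{cases}-\ip{w_s}{y}&\text{if }|x_s|\le a,\\
\ip{x_s/|x_s|}{y}&\text{if }|x_s|>a.\end{cases}
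\]
If $\X=\Y$ the second case never occurs, so the losses are fixed in advance.

\subsection{The Regret}

\paragraph{A pathwise bound.} In each block, the comparator $y^*$ maximizes
$\ip{\sum_sw_s}{y}$ over $|y|\le b$. Fix a phase. In a round with $|x_s|>a$, the
regret is at least $2b-b\ge\ip{w_s}{y^*}$, by \eqref{eq:twofacts}. So the regret
of the phase is at least
\[
b\,\Big|\sum_sw_s\Big|-\sum_{s:\,|x_s|\le a}\ip{w_s}{y_s}.
\]
Let $\bar x_s=x_s/m$ if $|x_s|\le a$, and $\bar x_s=0$ otherwise. In the first
case, \eqref{eq:kkt}, \eqref{eq:twofacts} and the definition of $\chi$ give
$|(I+UKU^\top)y_s-\bar x_s|\le\kappa T^{-3}$. Therefore
\[
\ip{U\bar h_s}{y_s}=\ip{Uh_s}{(I+UKU^\top)y_s}=\ip{Uh_s}{\bar x_s}+O(T^{-3}).
\]
Since $c|\bar h_s|\le1$, we also have $|w_s-cU\bar h_s|\le\|\Xi-U\|$. With item 4
of Lemma~\ref{lem:matrix}, the regret of the phase is thus at least
\begin{equation}\label{eq:phase}
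\frac{cb}{\sqrt2}\,\tau^{(1+\gamma)/2}-c\sum_s\ip{\Xi h_s}{\bar x_s}
-O\big(\tau\|\Xi-U\|+\tau T^{-3}\big).
\end{equation}

\paragraph{The block is hidden before its phase.} Consider a modified process,
with the same randomness, in which $R$ is replaced by $0$ on this block until the
phase begins. In that process the history before the phase is independent of
$\Xi$. So each earlier state $y$ of the block has $\E|U^\top y|^2\le\tau/d$. By
Markov's inequality and a union bound, all of these states have
$|U^\top y|\le T^{-4}$, except with probability $T\cdot T^8\tau/d\le T^{-2}$. On
that event $R$ vanishes at all of them, so they are also the true responses and
the two processes coincide. The regret of the phase is at most $2\tau$ in absolute
value. We may therefore compute its expectation in the modified process, at a cost
of $O(\tau T^{-2})$.

\paragraph{The leader learns little during the phase.} In the modified process,
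condition on the earlier history, the algorithm's random seed, and the matrices of
the other blocks. These are jointly independent of $\Xi$. The states of the other
blocks are now fixed functions of the action, and $f_s$ is determined by $x_s$ and
$\zeta_1,\dots,\zeta_s$. By induction, $x_s$ is measurable with respect to the
$\sigma$-field $\F_s$ of Lemma~\ref{lem:info}.

If $\tau=1$ or $\sigma=\infty$, then $x_s$ is independent of
$\zeta_s,\dots,\zeta_\tau$, and so $\E\ip{\Xi h_s}{\bar x_s}=0$. Otherwise
$\tau\le c^2\sigma\sqrt T/15$. With $a^2\le2\tau/T$, this gives
$a\sqrt\tau/\sigma\le c^2/10$. By Cauchy--Schwarz, $|\bar x_s|\le a/m$, and
Lemmas~\ref{lem:matrix} and~\ref{lem:info},
\[
\E\sum_s\ip{\Xi h_s}{\bar x_s}
\le\frac am\sqrt\tau\cdot\|H\|\,\frac{a\sqrt\tau}{\sigma}
\le\frac{\sqrt3}{5}\,b\,\tau^{(1+\gamma)/2}.
\]

\paragraph{Summing over phases.} We have $1/\sqrt2-\sqrt3/5>1/3$. By
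\eqref{eq:polar} and \eqref{eq:phase}, each phase contributes expected regret at
least $\frac{cb}3\tau^{(1+\gamma)/2}-O(\tau T^{-2})$. Since $b=\Omega(J^{-1/2})$
and $J\tau\ge T/2$,
\[
\E[\Reg_T]\ge\frac{cbJ}{3}\,\tau^{(1+\gamma)/2}-O(1/T)
=\Omega\big(\sqrt T\,\tau^{\gamma/2}\big).
\]
Finally, $\gamma/2=\psi/\pi-O(1/\ln T)$ and $\tau\le T$, so
$\tau^{\gamma/2}=\Omega(\tau^{\psi/\pi})$. This proves
Theorem~\ref{thm:lower}.\qed

\section{Proofs for Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
The gradient update fixes $M(x_t)$. As a function of $y_{t-1}$, its Lipschitz
constant is at most $\sqrt{1-2\theta_t\mu+\theta_t^2L^2}\le1-\theta\mu/2$. This
proves responsiveness.

Rescale so that $\mu=1$, and take $\phi(y)=|y|^2/2$ and $N(y)=F(y)-y$. Then $N$ is
monotone. For differences between any two points,
\[
|\Delta N|^2=|\Delta F|^2-2\ip{\Delta F}{\Delta y}+|\Delta y|^2
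\le(L^2-1)|\Delta y|^2 .
\]
So we may take $\kappa=\sqrt{L^2-1}$, which gives $\psi=\arccos(1/L)$. The upper
bounds follow from Theorems~\ref{thm:blind} and~\ref{thm:noisy}.

If $L=1$, the lower bound is the standard $\Omega(\sqrt T)$. If $L>1$, the
operator $F(y)=y+N(y)$ of Theorem~\ref{thm:lower} is $1$-strongly monotone and
$L$-Lipschitz on all of $\R^n$. It arises from the game with shared constraint
$\Y$ in which player $i$ controls $y_i\in\R$ and has the concave utility
$-\int_0^{y_i}F_i(s,y_{-i})\,ds$. The lower bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pricing}]
Take $T$ large. Each $\pi_{t+1}$ is a convex combination of $\pi_t$ and
$\nabla c_t(b_t)/k$, so all prices lie in $P$. Let $x_t=\pi_1-\pi_t$, $N=0$, and
$\phi(y)=\ip{\pi_1}{y}-v(y)$ on $\Y$. Then $M(x_t)$ is the unconstrained demand at
$\pi_t$, and consecutive demands differ by $O(\eta)$. Coordinates on $\Y$ are
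bounded away from zero and $\theta_t\ge\theta$, so by induction the constraint
$b_t\ge0$ never binds. Hence $y_t=M(x_t)$ and $\nabla v(y_t)=\pi_t$. Moreover
$b_t=\theta_ty_t+O(\eta)$ for $t\ge2$.

Euler's identity gives $\ip{\pi_t}{y_t}=kv(y_t)$. Let
$g_t=\theta_t(\nabla c_t(b_t)-k\pi_t)$. For $y^*\in\Y$ and $t\ge2$, concavity of
$v$ and convexity of $c_t$ give
\[
\big[\theta_tkv(y^*)-c_t(\theta_ty^*)\big]-\big[\ip{\pi_t}{b_t}-c_t(b_t)\big]
\le\ip{g_t}{y_t-y^*}+O(\eta).
\]
The first round contributes $O(1)$. The price rule is $x_{t+1}=x_t-\eta g_t$,
which is \alg\ with $\alpha=1$, $Q=0$ and $\X=\R^n$. After rescaling units,
Theorem~\ref{thm:blind} for the linear losses $\ip{g_t}{\cdot}$ bounds the total
regret by $O(\sqrt T+\eta T)=O(\sqrt T)$.
\end{proof}

\end{document}
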